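# The size of exact penalty parameters for generalized Nash problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Facchinei and Pang reduce a generalized Nash equilibrium problem (GNEP) to a single Nash problem by penalizing the Euclidean norm of each player's constraint violation. We determine how large the penalty parameters must be when the objectives are quadratic and the constraints linear. Consider games with $N\ge2$ players, $n$ variables and constraints, and integer coefficients bounded by $H\ge n$, whose penalization is exact for all large parameters. For fixed $N$, the worst-case threshold for exactness has $\Theta(n^{N+1}\log H)$ digits, although the multipliers need only $O(n\log H)$. With $n=O(N)$ and coefficients bounded by 2, the threshold can reach $2^{2^N}$, even under the regularity conditions of Facchinei and Pang. Doubly exponential thresholds also occur on the unit cube. If the strategy sets are bounded and every generalized stationary point is feasible, $O(n\log(nH))$ digits suffice. Both upper bounds on the threshold fail for the $\ell_\gamma$ norms with $2<\gamma<\infty$.

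**Key words:** Generalized Nash equilibrium problem, Exact penalty function, Penalty parameter, Lower bound.

## 1 Introduction

We study the GNEP in which player $\nu=1,\dots,N$ solves

$$\begin{aligned}&\text{minimize}_{x^\nu}\ \ \theta_\nu(x)\\ &\text{subject to }\ h^\nu(x^\nu)\le0,\quad g^\nu(x)\le0,\end{aligned}\tag{1}$$

where

- $x=(x^1,\dots,x^N)$, and $\theta_\nu$ is quadratic in $x$ and convex in $x^\nu$;
- $h^\nu$ and $g^\nu$ are affine, and $g^\nu$ has $m_\nu$ components;
- the coefficients of $F^\nu=\nabla_{x^\nu}\theta_\nu$, $h^\nu$ and $g^\nu$ are integers of absolute value at most $H$, with $H\ge2$;
- the total number of variables and constraints is at most $n$.

Put $X_\nu=\{x^\nu:h^\nu(x^\nu)\le0\}$ and $X=\prod_\nu X_\nu$. For positive parameters $\rho=(\rho_1,\dots,\rho_N)$, Facchinei and Pang [5] replace (1) by the Nash problem

$$\min_{x^\nu\in X_\nu}\ \theta_\nu(x)+\rho_\nu\|g^\nu(x)_+\|,\qquad \nu=1,\dots,N,\tag{2}$$

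with the Euclidean norm. Their main formulation is the *full* penalization, in which all constraints are placed in $g^\nu$ and $X$ is the whole space. A solution of (2) that is feasible for (1) solves (1). We call the other solutions of (2) *spurious*.

It is shown in [5] that no solution of (1) is lost once the parameters exceed a uniform bound on the multipliers. Their updating scheme changes the parameters finitely often if the iterates are bounded and the gradient of the violation stays away from zero at infeasible points. Further results under constraint qualifications, also for other norms, appear in [3, 4, 6]. Ba and Pang [1] obtain exactness from error bounds and from descent and Slater-type conditions. They also show that the $\ell_1$ norm can fail for shared linear constraints. A different reduction, which adds a player, is given in [9].

For optimization problems with linear-quadratic data the size of the parameter is well understood. It is governed by the multipliers in the convex case. Gu, Ahmed and Dey [7] prove that polynomially many digits suffice even for convex quadratic programs with integer variables. For games we know of no comparable lower bound, and of no upper bound that applies whenever the penalization is exact. The quantity at issue is the following.

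**Definition 1.** A vector $\rho$ is *exact* if (1) and (2) have the same solutions. The *threshold* $\rho^*\in[0,\infty]$ is the infimum of the numbers $r>0$ such that every $\rho$ with $\min_\nu\rho_\nu\ge r$ is exact.

Our main result is that, for fixed $N\ge2$ and $H\ge n$, the largest finite threshold satisfies

$$\log\rho^*=\Theta(n^{N+1}\log H).$$

Section 2 proves the upper bound. Section 3 proves the lower bound, with games that have a unique solution, small multipliers and orthonormal constraint gradients. It also gives games on the unit cube with $\log\rho^*=\Omega(n^N\log H)$. The lower bounds hold equally if all players use the same parameter. Section 4 shows that, on a bounded $X$, such thresholds require an infeasible generalized stationary point. Section 5 derives tight worst-case iteration bounds for the updating scheme of [5] when its subproblems are solved exactly.

## 2 An upper bound for the threshold

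Let $A_\nu$ and $B_\nu$ be the Jacobians of $g^\nu$ and $h^\nu$ with respect to $x^\nu$. The subdifferential of $v\mapsto\|v_+\|$ is $\{v_+/\|v_+\|\}$ if $v_+\neq0$, and $\{\lambda\ge0:\|\lambda\|\le1,\ \lambda^Tv=0\}$ otherwise. Hence $x$ solves (2) if and only if, for every $\nu$, there are $\lambda^\nu$, $\mu^\nu$ and a scalar $t_\nu\ge0$ with

$$\begin{gathered}F^\nu(x)+A_\nu^T\lambda^\nu+B_\nu^T\mu^\nu=0,\\ 0\le\mu^\nu\perp-h^\nu(x^\nu)\ge0,\qquad 0\le\lambda^\nu\perp t_\nu\lambda^\nu-g^\nu(x)\ge0,\end{gathered}\tag{3}$$

$$\|\lambda^\nu\|\le\rho_\nu,\quad\text{with equality if }t_\nu>0.\tag{4}$$

Necessarily $t_\nu=\|g^\nu(x)_+\|/\rho_\nu$, so $x$ is spurious exactly when $t\ne0$. For $t=0$, system (3) alone is the KKT system that characterizes the solutions of (1).

Call a quantity *moderate* if it is at most $(nH)^{Cn}$ for an absolute constant $C$. We use two standard consequences of Cramer's rule and Hoffman's error bound [10, Chapter 10]. For systems of $O(n)$ linear equations and inequalities in at most $n$ unknowns, with integer coefficients bounded by $H$, there is a moderate $\Delta$ with these properties:

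- **(L1)** A real linear form that is bounded above on the nonempty solution set attains its maximum at a point of norm at most $\Delta$.
- **(L2)** If a point violates no row by more than $\eta<1/\Delta$, then the system has a solution within distance $\Delta\eta$ of that point.

We first check that retaining the solutions of (1) is inexpensive.

**Lemma 1.** *Suppose that $X$ is bounded or that $\rho^*<\infty$. There is a moderate $M$ such that every solution of (1) has multipliers with $\|\lambda^\nu\|\le M$ for all $\nu$. It therefore solves (2) whenever $\min_\nu\rho_\nu\ge M$.*

*Proof.* Let $\bar x$ solve (1) and fix $\nu$. Let $\bar A$ and $\bar B$ consist of the rows of $A_\nu$ and $B_\nu$ that are active at $\bar x$. By duality, the least value of $\mathbf 1^T\lambda^\nu$ among the multipliers at $\bar x$ equals

$$\max\{-F^\nu(\bar x)^Td:\ \bar Ad\le\mathbf 1,\ \bar Bd\le0\}.$$

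By (L1) there is a maximizer $d$ of moderate norm. Put $\psi(x)=-F^\nu(x)^Td$. It suffices to show that $\psi(\bar x)$ is moderate. If $X$ is bounded, (L1) shows that its points have moderate norm, and we are done.

If $\rho^*<\infty$, every solution of (1) has multipliers with $\|\lambda^\nu\|\le\rho^*+1$. Let $P$ be the polyhedron of KKT triples $(x,\lambda,\mu)$ in which all constraints active at $\bar x$ hold as equations and the others have zero multipliers. Join a triple of $P$ lying over $\bar x$ to any other point of $P$. Except possibly at the far end, the active constraints along this segment are exactly those of $\bar x$. Weak duality and continuity give $\psi\le\sqrt n(\rho^*+1)$ on $P$. By (L1), $\psi$ attains its maximum on $P$ at a point of moderate norm, so $\psi(\bar x)$ is moderate. △

The difficulty thus lies in excluding spurious solutions. For fixed $t$, system (3) is piecewise linear, so only $N$ variables enter nonlinearly. The next lemma exploits this.

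The closest estimate we know is that of Jeronimo, Perrucci and Tsigaridas [8]. It concerns attained minima, and its dependence on the degree would cost an extra factor $n$ here. We borrow their method of deforming the problem and extracting a lowest-order coefficient, but use Siegel's lemma in place of resultants. The *length* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $S$ be a nonempty set of points $z=(t,r)\in\mathbb R^N\times\mathbb R$, defined by a Boolean combination of sign conditions on finitely many integer polynomials. Suppose that these have length at most $L\ge1$, degree at most $d_\nu\ge1$ in $t_\nu$, and degree at most 1 in $r$. If $r^*=\sup_Sr$ is finite, then*

$$|r^*|\le1+(4DL)^{2D},\qquad\text{where }D=2\cdot3^{N+1}(N+2)!\,d_1\cdots d_N.$$

*Proof.* Since $S$ is a finite union of basic sets, we may assume that

$$S=\{z:\ f(z)\ge0\ (f\in\mathcal F_1),\ \ f(z)>0\ (f\in\mathcal F_2)\}.$$

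Let $\mathcal F_3$ consist of the polynomials $\pm z_j$, and let $\mathcal F$ be the disjoint union of the three families.

*Step 1: a relation satisfied by critical values.* Fix $I=\{f_1,\dots,f_q\}\subseteq\mathcal F$ with $1\le q\le N+1$. With new variables $\alpha_1,\dots,\alpha_q$, consider the substitution

$$u_i=f_i(z),\qquad c=\sum_i\alpha_i\nabla f_i(z),\qquad w=c^Tz.\tag{5}$$

Each right-hand side has degree at most $d_\nu$ in $t_\nu$ and at most 1 in $r$. Its length is at most $q(1+\sum_\nu d_\nu)L\le DL$.

The number of monomials of degree at most $D$ in $u$ and exactly $D$ in $(c,w)$ is

$$K=\binom{D+q}{q}\binom{D+N+1}{N+1}\le2^{4D}.$$

Under (5), each becomes a polynomial of length at most $(DL)^{2D}$ that is homogeneous of degree $D$ in $\alpha$. These polynomials lie in a space spanned by

$$E=\binom{D+q-1}{q-1}(2D+1)\prod_\nu(2Dd_\nu+1)$$

monomials, and

$$\frac KE\ge\frac Dq\cdot\frac{D^{N+1}/(N+1)!}{(3D)^{N+1}d_1\cdots d_N}\ge2.$$

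By Siegel's lemma [2, Lemma 2.9.1], $E$ homogeneous linear equations in $K\ge2E$ unknowns, with integer coefficients bounded by $B\ge1$, have a nonzero integer solution bounded by $KB$. So there is a nonzero integer polynomial $R_I(u,c,w)$, with coefficients bounded by $(4DL)^{2D}$, that vanishes identically under (5).

From now on set the last coordinate of $c$ equal to 1. Since $R_I$ is homogeneous in $(c,w)$, this does not alter its list of coefficients.

*Step 2: perturbation.* Fix $z_0\in S$ and let $U=\{u\in\mathbb R^{\mathcal F}:u_f<f(z_0)\text{ for all }f\}$. For $u\in U$ define

$$\phi(u,c)=\max\{c^Tz:\ f(z)\ge u_f\text{ for all }f\in\mathcal F\}.$$

The feasible set is compact and contains $z_0$.

By Sard's theorem, for almost every $u$ the active gradients are linearly independent at every feasible point. At a maximizer, $c\ne0$ is then a linear combination of them, so the active set $I$ has between 1 and $N+1$ elements. Consequently

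$$\prod_IR_I\big(u_I,c,\phi(u,c)\big)=0.\tag{6}$$

Every $u\in U$ is a limit of such regular vectors $u'\le u$, and $\phi(u',c)\to\phi(u,c)$ by compactness. Thus (6) holds on all of $U$.

*Step 3: removing the perturbation.* Take the following limits in order, one variable at a time:

1. each free coordinate of $c$ tends to 0;
2. $u_f\uparrow0$ for $f\in\mathcal F_1$;
3. $u_f\downarrow0$ for $f\in\mathcal F_2$;
4. $u_f\to-\infty$ for $f\in\mathcal F_3$.

In the second group the feasible sets are compact, decrease, and contain $z_0$. In the last two groups they increase to $S$. Hence every successive limit of $\phi$ is finite, and the last is $r^*$.

At each limit, replace every $R_I$ by the coefficient of the lowest power of the variable concerned that occurs in it. In the fourth group use the highest power instead. Dividing (6) by these powers and passing to the limit shows that (6) is preserved. Each factor stays nonzero and keeps a subset of its coefficients. In the end $r^*$ is a root of a nonzero integer polynomial with coefficients bounded by $(4DL)^{2D}$. Cauchy's root bound completes the proof. △

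**Theorem 1.** *If $\rho^*<\infty$, then*

$$\log\rho^*\le(2N)^{O(N)}\;n\log(nH)\prod_{\nu=1}^N(m_\nu+1).$$

*Proof.* Let $S$ be the set of $(t,r)$, with $t\ge0$, $t\ne0$ and $r>0$, for which (3) has a solution satisfying

$$\mathbf 1^T\lambda^\nu\ge r\quad\text{whenever }t_\nu>0.\tag{7}$$

A spurious solution for $\rho$ gives a point $(t,\min_\nu\rho_\nu)\in S$. By Lemma 1, $\rho^*\le M$ if $S$ is empty, and $\rho^*\le\max\{M,\sup_Sr\}$ otherwise.

Conversely, let $(t,r)\in S$. Put $\rho_\nu=\|\lambda^\nu\|$ if $t_\nu>0$, and $\rho_\nu=\max\{r,\|\lambda^\nu\|\}$ otherwise. Then (4) holds, $x$ is spurious, and $\min_\nu\rho_\nu\ge r/\sqrt n$. So $\sup_Sr\le\sqrt n\,\rho^*$ is finite.

Fix the support of $t$, and choose which member of each complementary pair vanishes. Then (3) and (7) become a linear system $Gw\le b$ in the at most $n$ unknowns $w=(x,\lambda,\mu)$. If it is consistent, it has a solution obtained by solving a nonsingular square subsystem, possibly empty, and setting the other unknowns to zero. Every slack at such a point is a signed quotient of minors of $(G,b)$. Consistency therefore depends only on the signs of these minors.

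The variable $t_\nu$ occurs linearly and in only $m_\nu$ columns, while $r$ occurs only in $b$. Each minor thus has degree at most $m_\nu$ in $t_\nu$, degree at most 1 in $r$, and length at most $L=(n+1)!\,H^{n+1}$. Apply Lemma 2 with $d_\nu=m_\nu+1$. Since $N\le n$ and $\prod_\nu d_\nu\le2^n$, we have $\log(4DL)=O(n\log(nH))$, and the bound follows. △

## 3 Games that need large penalty parameters

We now show that the product in Theorem 1 is unavoidable. Producing very small numbers by iterated powers is a standard device for polynomial systems; see [8, Example 13]. Here the constraints and gradients are affine, and the powers are produced by the penalty term itself.

In the constructions of this section every variable has a copy, owned by another player whose objective contains the term $\frac12(\text{copy}-\text{original})^2$. The two agree at every solution of (1) or (2). A player refers to its own variables through their copies, so the affine forms $\ell$ below may involve any variables and are still constants in that player's problem. Each objective is a sum of terms of two kinds.

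- An *assignment* $w:=\ell$ is a variable $w$, owned by any player, with cost $\frac12(w-\ell)^2$.
- A *gate* of player $\nu$ with input $\ell$ is a variable $y$ with cost $\frac12y^2$ and the penalized constraint $\ell-y\le0$. We denote it by $[\ell]_\nu$.

Suppose that $X$ is the whole space. Put $s_\nu=1/(1+t_\nu)$, and let $y^\nu$ be the vector of all gates of player $\nu$. System (3) gives $\lambda^\nu=y^\nu$. Thus a point solves (2) if and only if all assignments hold as equations and, for some $s_\nu\in(0,1]$,

$$[\ell]_\nu=s_\nu\ell_+\ \text{ for every gate},\qquad\|y^\nu\|\le\rho_\nu\ \text{ with equality if }s_\nu<1.\tag{8}$$

The solutions of (1) are described in the same way, with all $s_\nu=1$ and no norm condition.

**Theorem 2.** *Let $N,H\ge2$ and $k,d_1,\dots,d_N\ge1$ be integers, and put $T=H^{kd_1\cdots d_N}$. There is a fully penalized GNEP (1), with $m_\nu\le d_\nu+10$ and $n=O(k+\sum_\nu d_\nu)$, such that:*

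*(a) it has a unique solution, whose multipliers satisfy $\|\lambda^\nu\|\le\sqrt5$;*

*(b) each $\nabla^2_{x^\nu}\theta_\nu$ is the identity, and the gradient of $\|g^\nu_+\|$ with respect to $x^\nu$ has norm 1 wherever $g^\nu_+\ne0$;*

*(c) a vector $\rho$ with $\min_\nu\rho_\nu\ge3$ is exact if $\rho_N\ge2T$, and is not exact if $\rho_N\le T$.*

*Proof.* We start with variables $\sigma,p_1,\dots,p_N$, which we call the *unknowns*. Player $\nu$ has the gates

$$u_\nu=[p_\nu]_\nu,\qquad b_\nu=[\sigma]_\nu,\qquad v^\nu_j=[v^\nu_{j-1}]_\nu\quad(1\le j\le d_\nu),$$

where $v_0^\nu$ stands for $\sigma$ if $\nu<N$, and $v_0^N$ stands for $u_N$. Add the assignments $w_j:=Hw_{j-1}$ for $1\le j\le k$, where $w_0$ stands for $b_1$. Consider the *tests*

$$\sigma=1,\qquad w_k=\sigma,\qquad b_{\nu+1}=v^\nu_{d_\nu}\ \ (\nu<N),\qquad v^N_{d_N}\le\sigma.\tag{9}$$

Write each equation as two inequalities, and for every resulting inequality $\ell\le0$ introduce a gate with input $\ell$. The gates of the first two tests belong to player 1, those of the test on $b_{\nu+1}$ to player $\nu+1$, and the last to player $N$. Assign the sum of these test gates to a variable $e$.

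Finally, each unknown $p$ is governed by the assignment

$$p:=p-[e]_\nu+[e-p]_\nu,\tag{10}$$

whose two gates belong to player $\nu$ if $p=p_\nu$, and to player 1 if $p=\sigma$.

The size bounds follow by counting. Property (b) holds because each variable has one quadratic cost term and distinct constraints bound distinct variables.

Consider a solution of (1), or of (2) with $\min_\nu\rho_\nu\ge3$. We have $e\ge0$, with equality exactly when (9) holds. By (8), equation (10) says that $e=(e-p)_+$. This means $p=0$ if $e>0$, and $p\ge0$ if $e=0$.

*Suppose that $e>0$.* All unknowns vanish, and so do all $u_\nu,b_\nu,v_j^\nu,w_j$. The only violated test inequality is $1-\sigma\le0$, so $e=s_1\le1$. Each player has at most five nonzero gates, each at most 1. Hence $\|y^\nu\|\le\sqrt5<3$, and all $s_\nu=1$. This determines a single point $\bar x$, which does solve both (1) and (2).

*Suppose that $e=0$.* The test gates and the gates in (10) vanish. The tests say that $\sigma=1$ and

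$$s_1=H^{-k},\qquad s_{\nu+1}=s_\nu^{d_\nu}\ \ (\nu<N),\qquad s_N^{d_N}u_N\le1.$$

Thus all $s_\nu\le1/2$. This case cannot occur in (1), which proves (a). Also $s_N^{d_N}=1/T$, so the last test reads $u_N\le T$.

The values $u_\nu=s_\nu p_\nu\ge0$ are otherwise restricted only by the norm conditions

$$\rho_\nu^2=u_\nu^2+s_\nu^2+\sum_{j=1}^{d_\nu}s_\nu^{2j}\quad(\nu<N),\qquad\quad\rho_N^2=s_N^2+u_N^2\sum_{j=0}^{d_N}s_N^{2j}.$$

The first $N-1$ equations can be solved for $u_\nu\ge0$ whenever $\rho_\nu\ge3$. In the last, the sum lies between 1 and $4/3$. It has a solution $u_N\in[0,T]$ if $3\le\rho_N\le T$, and none if $\rho_N\ge2T$. This proves (c). △

Properties (a) and (b) give the multiplier condition of [5, Assumption 2.1] and, for each player, the gradient condition of [5, Corollary 1] with constant 1 on the whole space. Nevertheless, the choice $H=2$, $k=1$, $d_\nu=2$ yields

$$2^{2^N}\le\rho^*\le2^{2^N+1},$$

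with at most twelve constraints per player. Taking instead $k$ and all $d_\nu$ proportional to $n$, and using Theorem 1, we obtain the main result.

**Corollary 1.** *Fix $N\ge2$. There are $c_N,C_N>0$ such that, for all large $n$ and all integers $H\ge2$, the largest finite threshold of a GNEP (1) satisfies*

$$c_N\,n^{N+1}\log H\le\log\rho^*\le C_N\,n^{N+1}\log(nH).\qquad△$$

The spurious solutions in Theorem 2 grow with $\rho$, so one might hope to cure the problem by keeping simple bounds outside the penalty term. The next result shows that this does not suffice.

**Theorem 3.** *Let $N,H\ge2$ and $k,d\ge1$ be integers, and put $T=H^{kd^{N-1}}$. There is a GNEP (1) with $X$ a unit cube, $m_\nu\le2d+1$, $n=O(k+Nd)$ and a unique solution, such that:*

*(a) every $\rho$ with $\rho_1\ge2T$ is exact;*

*(b) if $\rho_1=\dots=\rho_N\in[3,T-1]$, then (2) has a solution that violates a constraint by 1.*

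*Proof.* All variables now range over $[0,1]$, so an assignment $w:=\ell$ makes $w$ the projection of $\ell$ onto $[0,1]$. For a gate $y=[\ell]_\nu$ with $\ell\ge0$ and multiplier $\lambda$, system (3) reduces to

$$\lambda\ge0,\qquad y=\min\{1,\lambda\},\qquad t_\nu\lambda+y=\ell.\tag{11}$$

Put $\varepsilon_\nu=t_\nu/(1+t_\nu)$. If $\ell\in[0,1]$, then $\ell-[\ell]_\nu=\varepsilon_\nu\ell$. A single gate therefore makes the product $\varepsilon_\nu\ell$ available as a linear form.

The unknowns are $\sigma$, $p_1,\dots,p_N$, $w_1,\dots,w_k$, and $z_j^\nu$ for $\nu<N$ and $1\le j\le d$. Let $z_0^\nu$ stand for $\sigma$, and $w_0$ for $z_1^1$. The tests are

$$\begin{gathered}\sigma=p_1=1,\qquad w_j=Hw_{j-1}\ \ (1\le j\le k),\qquad w_k=\sigma,\\ \varepsilon_\nu z_j^\nu=\varepsilon_{\nu+1}z_{j-1}^\nu\quad(\nu<N,\ 1\le j\le d),\\ z_1^{\nu+1}=z_d^\nu\ \ (\nu<N-1),\qquad z_d^{N-1}\le\varepsilon_1\sigma.\end{gathered}$$

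Player $\nu$ has the gates needed for these products, and one *extra gate* $[2p_\nu]_\nu$. For each test inequality $\ell\le0$ add an assignment $e_\ell:=\ell$. Add also $e:=\sum_\ell e_\ell$, and $p:=p-e$ for every unknown $p$.

At a solution of (1) or (2), $e=0$ exactly when the tests hold. If $e>0$, all unknowns and gates vanish. This gives one point, which solves (1) and solves (2) for every $\rho$.

If $e=0$, the assignments $p:=p-e$ impose nothing. Since $p_1=1$, the constraint of player 1's extra gate is violated. Hence (1) has no further solution, and in (2) we have $\varepsilon_1>0$. Put $\delta_\nu=H^{-kd^{\nu-1}}$. Induction on $\nu$ shows that the remaining tests amount to $w_j=H^{j-k}$ and

$$\varepsilon_{\nu+1}=\delta_\nu\varepsilon_\nu>0,\qquad z_j^\nu=\delta_\nu^{\,j},\qquad\varepsilon_1\ge1/T.\tag{12}$$

Let $\beta_\nu$ be the sum of the squared inputs of the product gates of player $\nu$. Since $\delta_\nu\le1/2$, we have $\beta_\nu\le1+\frac13+\frac13<2$. If $\xi_\nu$ is the multiplier of the extra gate, the conditions left to satisfy are

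$$\rho_\nu^2=\xi_\nu^2+\frac{\beta_\nu}{(1+t_\nu)^2},\qquad t_\nu\xi_\nu+\min\{1,\xi_\nu\}=2p_\nu.\tag{13}$$

As $t_1\ge1/T$, they imply $\xi_1\le\max\{1,1/t_1\}\le T$. Hence $\rho_1^2<T^2+2<4T^2$, which proves (a).

Now let all parameters equal $r\in[3,T-1]$. Choose $t_1\in[1/r,\,1/\sqrt{r^2-2}\,]$ with $t_1^{-2}+\beta_1(1+t_1)^{-2}=r^2$, and put $\xi_1=1/t_1$. Then (13) holds for player 1, and $\varepsilon_1\ge1/(r+1)\ge1/T$.

Define the other $t_\nu$ by (12), so that $t_\nu\le t_1/2\le1/r$. The first equation in (13) gives $\xi_\nu\in[1,r]$, and the second then gives $p_\nu\in[0,1]$. We have constructed a solution of (2). Its extra gate for player 1 has input 2 and value 1, which proves (b). △

## 4 Generalized stationary points and the choice of the norm

We adapt [5, Definition 1] to the case where $X$ is not penalized. A point $x\in X$ is a *generalized stationary point* if, for each $\nu$ and with the other variables fixed, one of the following holds:

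- $x^\nu$ is a feasible KKT or Fritz John point of the player's problem;
- $x^\nu$ minimizes $\|g^\nu_+\|$ over $X_\nu$, with positive value.

This notion was introduced as a target for algorithms. It also controls the size of the threshold.

**Theorem 4.** *If $X$ is bounded and every generalized stationary point of (1) is feasible, then $\rho^*$ is finite and $\log\rho^*\le O(n\log(nH))$.*

*Proof.* By (L1) there is a moderate $\Gamma\ge1$ that bounds all $\|F^\nu\|$ and $\|g^\nu\|$ on $X$. In view of Lemma 1, it suffices to exclude spurious solutions when $r=\min_\nu\rho_\nu>\Delta\Gamma^2$.

Suppose that $(x,\lambda,\mu,t)$ satisfies (3) and (4), and that $J=\{\nu:t_\nu>0\}$ is nonempty. Put $\omega=\max_\nu\|g^\nu(x)_+\|$, so that $0<\omega\le\Gamma$.

Form a linear system in $(\hat x,\hat\lambda,\hat\mu)$ from (3) as follows. For $\nu\in J$, delete $F^\nu$ and replace $t_\nu$ by 1. In each complementary pair, require the multiplier to vanish if the corresponding component of $(\lambda,\mu)$ is zero. Otherwise require the other member to vanish.

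Multiply $\lambda^\nu$ and $\mu^\nu$ by $t_\nu$ for $\nu\in J$. The resulting point satisfies the new system up to the errors $t_\nu F^\nu(x)$, which are at most $\Gamma\omega/r<1/\Delta$. By (L2) there is an exact solution within distance $\Delta\Gamma\omega/r<\omega$ of it. For $\nu\in J$ we have $t_\nu\lambda^\nu=g^\nu(x)_+$ and $\hat\lambda^\nu=g^\nu(\hat x)_+$. Hence $\hat x$ is infeasible.

We show that $\hat x$ is a generalized stationary point, which is a contradiction. The players outside $J$ satisfy their KKT conditions. For $\nu\in J$, the system says that $\hat x^\nu$ minimizes $\frac12\|g^\nu_+\|^2$ over $X_\nu$. It remains to treat the case where this minimum is zero.

In that case all constraints in the supports of $\lambda^\nu$ and $\mu^\nu$ are active at $\hat x$. Consider, with these supports, the system

$$A_\nu^Ta+B_\nu^Tb=0,\qquad a,b\ge0,\qquad\mathbf 1^Ta=1.$$

The vector $(\lambda^\nu,\mu^\nu)/\mathbf 1^T\lambda^\nu$ satisfies it up to an error $\Gamma/r<1/\Delta$. By (L2) it is consistent, so $\hat x^\nu$ is a Fritz John point. △

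For bounded $X$, the hypothesis holds if each player has a feasible reply to every choice of the others. It also holds if the $g^\nu$ coincide and the game is feasible, because a blockwise minimizer of the differentiable convex function $\|g_+\|^2$ on $X$ is a global one.

The $\ell_\gamma$ norms are used in [1, 3, 4] alongside the Euclidean norm. For $\gamma>2$, Theorems 1 and 4 both fail, already with two players.

**Proposition 1.** *Let $2<\gamma<\infty$ and $\beta=\gamma-1$. Use the $\ell_\gamma$ norm in (2) and in the definition of generalized stationarity. For every $d\ge2$ there is a two-player GNEP on a unit cube, with $H=2$ and $n=O(d)$, whose only generalized stationary point is its solution, and for which*

$$2^{\beta^d-\beta}\le\rho^*<\infty.$$

*Proof.* Player 1 owns $u,\sigma',y_1,\dots,y_d$ and minimizes $-u$. Its penalized constraints are

$$u\le0,\qquad\pm(\sigma'-\sigma)\le0,\qquad\sigma-y_j\le0,\quad w_{j-1}-y_j\le0,\quad y_j\le0\quad(1\le j\le d),$$

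where $w_0$ stands for $\sigma$. Player 2 has only the assignments $w_j:=y_j$ for $1\le j<d$ and $\sigma:=2\sigma'+u-2y_d$. The origin solves (1).

Consider a generalized stationary point or a solution of (2). In both cases player 2 is optimal, and player 1 minimizes its violation with respect to $\sigma'$ and $y$. So $\sigma'=\sigma$, and $y_j$ is the unique minimizer on $[0,1]$ of

$$(\sigma-y)_+^\gamma+(w_{j-1}-y)_+^\gamma+y^\gamma.$$

By induction $y_j=\sigma(1+z_j)/2$, where $z_0=1$ and $z_j$ is the root in $(0,z_{j-1})$ of

$$(1+z)^\beta-(1-z)^\beta=(z_{j-1}-z)^\beta.$$

The left side is at least $2z$. Hence $z_j\le z_{j-1}^\beta/2$, and $0<z_d\le2^{-\beta^{d-1}}$.

The last assignment now says that $\sigma$ is the projection of $\sigma+u-\sigma z_d$ onto $[0,1]$. At a generalized stationary point $u=0$, so $\sigma=0$ and the point is the origin.

At a solution of (2), the violations other than $u$ have norm $\kappa\sigma$ for a constant $\kappa\ge1/2$. Thus $u$ minimizes $-u+\rho_1(u^\gamma+\kappa^\gamma\sigma^\gamma)^{1/\gamma}$ on $[0,1]$. For $\rho_1>1$ this gives

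$$u=\min\{1,\eta\sigma\},\qquad\eta=\kappa\big(\rho_1^{\gamma/\beta}-1\big)^{-1/\gamma}\ge\tfrac12\rho_1^{-1/\beta}.$$

For large $\rho_1$ we have $\eta<z_d$, and the origin is the unique solution of (2). If $1<\rho_1\le(2z_d)^{-\beta}$, then $\eta\ge z_d$, and $\sigma=1$ gives a spurious solution. Finally, $(2z_d)^{-\beta}\ge2^{\beta^d-\beta}$. △

## 5 Counting the penalty updates

We return to the Euclidean norm and the full penalization. Fix $c\in(0,1)$. When each penalized problem is solved exactly, Algorithm 2 of [5] takes the following form.

**Step 1:** Compute a solution $x$ of (2). Stop if it solves (1).

**Step 2:** For each $\nu$ with $g^\nu(x)_+\ne0$, double $\rho_\nu$ as long as

$$\|F^\nu(x)\|>c\,\rho_\nu\,\big\|\nabla_{x^\nu}\|g^\nu(x)_+\|\big\|.$$

Return to Step 1.

**Theorem 5.** *Suppose that $\rho^*<\infty$, that the initial parameters are at least 1, and that every problem met in Step 1 is solvable. Then Step 2 is executed at most $N(1+\log_2\max\{1,\rho^*\})$ times.*

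*For the game of Theorem 2, with initial parameters equal to 3, the solutions in Step 1 can be chosen so that Step 2 is executed at least $\log_2(T/3)/\lceil\log_2(1/c)\rceil$ times.*

*Proof.* Let $x$ be spurious. Every infeasible player satisfies $F^\nu(x)=-\rho_\nu\nabla_{x^\nu}\|g^\nu(x)_+\|$. Let $J$ be the set of infeasible players with $F^\nu(x)\ne0$. Step 2 multiplies their parameters by $2^{\lceil\log_2(1/c)\rceil}$ and leaves the others unchanged.

The point $x$ still solves (2) if the parameters outside $J$ are increased arbitrarily. By Definition 1, some $\nu\in J$ must therefore have $\rho_\nu\le\rho^*$. A given player can be in this position at most $1+\log_2\max\{1,\rho^*\}$ times, which proves the upper bound.

For the lower bound, choose a spurious solution whenever $\rho_N\le T$, as Theorem 2 permits. △

For fixed $N\ge2$ and $c$, and for $H\ge n$, the worst-case number of Nash problems solved under these assumptions is thus $\Theta(n^{N+1}\log H)$. When $N$ varies it can be exponential in $n$. The worst case includes the solver's choice among the solutions of (2).

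Some accuracy requirement in Step 1 is needed. In [5] the parameters may be updated after every iteration of a method that is only assumed to converge for fixed $\rho$. Under that assumption alone, a bounded sequence of iterates need not have any generalized stationary limit point, contrary to the first assertion of [5, Theorem 3].

To see this, let the first player minimize $(x+y)^2$ without constraints. Let the second minimize $y^2/2$ subject to $(y-x,\ x-y,\ 1)\le0$. Successive best replies in (2) give $x^+=-y$ and

$$y^++\rho_2\,\frac{y^+-x^+}{\sqrt{1+(y^+-x^+)^2}}=0.$$

If $y\neq0$, then $y^+$ lies strictly between 0 and $x^+$. For fixed $\rho_2$ the method therefore converges to the solution $(0,0)$ of (2).

Now start at $(0,1)$ and apply Step 2 after each iteration. Then $\rho_2$ is at least doubled each time, while $|y|\le(1+\sqrt2/\rho_2)|y^+|$. So $|y|$ decreases to some $a>0$. The limit points are $\pm(a,a)$, and the first player is stationary at neither.

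## 6 Conclusions

For linear-quadratic GNEPs, the parameters needed to remove spurious solutions can be far larger than those needed to retain the true ones. When the threshold is finite and $H\ge n$, the latter have $O(n\log H)$ digits. The former have $\Theta(n^{N+1}\log H)$ digits in the worst case, for each fixed $N\ge2$. Bounded strategy sets without infeasible generalized stationary points restore the smaller estimate for the Euclidean norm. By Theorems 2 and 3, neither of these two hypotheses can be dropped.

Our examples are specially constructed and say nothing about typical data. For bounded strategy sets alone, Theorems 1 and 3 place the worst-case exponent of $n$ between $N$ and $N+1$, and we leave its exact value open.
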